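\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ub}{\overline{\mathbf{u}}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\breve{\mathbf{r}}}
\newcommand{\Gp}{\widetilde{\mathcal{G}}}
\newcommand{\relout}{\mathrm{relout}_G}
\newcommand{\avgrelout}{\mathrm{avgrelout}_G}
\newcommand{\modaldist}{\mathrm{modaldist}_G}

\begin{document}

\title{A Short Proof of the Modal Distance Bound\\ Using Inter-cluster Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the theorem on which Zhang, Sadler, Blum and Bhattacharya base their method of graph modal barriers. It bounds the distance between the first $q$ Laplacian eigenvectors of a weighted graph and the indicators of $q$ clusters in terms of the weight leaving each cluster. We prove it, with the same hypotheses and constant, by computing a single number in two ways: the flow that the high-frequency part of an indicator drives out of its cluster. No perturbation analysis is needed. The same flow estimate improves their eigenvalue gap bound from $\alpha/\sqrt{1-\alpha^2}$ to the optimal value $\alpha$. We also recover their approximation bound and correct the constant in their robustness bound.
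\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study graphs made of clusters that are joined by light edges. Zhang, Sadler, Blum and Bhattacharya~\cite{ZSBB} slow transmission between such clusters by weakening the edges across which the low Laplacian eigenvectors vary most. This works because those eigenvectors are nearly constant on each cluster. Their main theorem, \cite[Proposition~1]{ZSBB}, makes this quantitative, and their results on the eigenvalue gap, on robustness and on mode-independent computation all depend on it. Our purpose is to give it a simpler proof.

\subsection{Related Work}

The proof in \cite{ZSBB} treats the Laplacian $L$ as a perturbation of the Laplacian $\overline L$ obtained by deleting the inter-cluster edges. For each normalized indicator $\ub_j$, a lemma finds every coordinate of the residual $(L-\overline L)\ub_j$ by cases and then bounds the sum of their squares. A spectral expansion, of the kind used in the Davis--Kahan $\sin\Theta$ theorem~\cite{DK}, turns this into a bound on the eigenvectors. Bhattacharya~\cite{B} later developed perturbation bounds for normal matrices. His application to graphs again starts by computing the norm of this residual.

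The closest argument to ours is the Rayleigh quotient proof of the structure theorem of Peng, Sun and Zanetti~\cite{PSZ}, a theorem later strengthened and simplified by Macgregor and Sun~\cite{MS}. These works use the normalized Laplacian. Applied to $L$, and to a cluster with $n_j$ vertices and outgoing weight $c_j$, their argument bounds the squared error by $c_j/(\lambda_q n_j)$. The theorem of \cite{ZSBB} calls for $2c_j^2/(\lambda_q^2n_j)$, which is smaller by an arbitrarily large factor when the cut is light.

\subsection{Contributions and Overview of Paper}

We keep the Rayleigh quotient step of \cite{PSZ,MS}, but pair the indicator with its own approximation error instead of with itself. The error then appears on both sides of the inequality, and cancelling it gives the quadratic dependence on $c_j$. The second Laplacian, the coordinates of the residual and the case analysis are no longer needed. The tools are classical: summation by parts on a graph (see, e.g., \cite{Gr}), and the use of the error as a test vector, as in energy estimates. Our contribution is their use in this theorem.

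Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:modes} contains the complete proof of the main theorem and states the improved gap bound. Section~\ref{sec:barrier} gives the consequences for barriers, and Section~\ref{sec:examples} tests the constants on a four-vertex graph. The secondary results are proved in the Appendix. Propositions are numbered as in the October 2020 arXiv version of \cite{ZSBB}, to which all our comparisons refer.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be an undirected graph on the vertices $1,\dots,n$, with weights $A_{ab}=A_{ba}\ge0$. Its Laplacian acts by
\[
(L\xx)_a=\sum_b A_{ab}(x_a-x_b).
\]
The eigenvalues of $L$ are $0=\lambda_0\le\dots\le\lambda_{n-1}$. We fix any corresponding orthonormal eigenvectors $\uu_0,\dots,\uu_{n-1}$, called \emph{modes}. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $1\le q<n$ and $\lambda_q>0$, as is needed for the main bound to be defined.

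A \emph{$q$-partition} $\Gp=\{G_0,\dots,G_{q-1}\}$ consists of sub-graphs whose nonempty vertex sets $V_j$ partition the vertices. Neither $G$ nor the $G_j$ need be connected. The normalized indicators $\ub_j=\mathbf 1_{V_j}/\sqrt{|V_j|}$ are orthonormal.

\section{Flow-based Comparison of Modes and Clusters}\label{sec:modes}

\subsection{Qualitative Description}

Under the diffusion $\dot\xx=-L\xx$, the net flow out of $V_j$ is $\mathbf 1_{V_j}^\T L\xx$. Take $\xx$ to be the part of $\ub_j$ that the first $q$ modes miss. It consists of quickly decaying modes, so it drives an outflow that is at least quadratic in its norm. All of this flow must cross the outgoing edges, which carry an amount at most linear in its norm. Comparing the two bounds the norm.

\subsection{Theoretical Foundation}

\subsubsection{Distance of the Modes from the Clusters}
The following quantities were introduced in \cite{ZSBB}.

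\begin{definition}[$q$-modal Distance]
\[
\modaldist(\Gp)=\Bigg(\frac1{q(n-q)}\sum_{j=0}^{q-1}\sum_{k=q}^{n-1}(\ub_j^\T\uu_k)^2\Bigg)^{1/2}.
\]
\end{definition}

\begin{definition}[Relative Outgoing Weights]
\begin{align*}
\relout(G_j)&=\frac1{\sqrt{|V_j|}}\sum_{a\in V_j,\;b\notin V_j}A_{ab},\\
\avgrelout(\Gp)&=\Bigg(\frac1q\sum_{j=0}^{q-1}\relout(G_j)^2\Bigg)^{1/2}.
\end{align*}
\end{definition}

\begin{proposition}[Main Theorem of \cite{ZSBB}]\label{prop:main}
Every $q$-partition $\Gp$ of $G$ satisfies
\[
\modaldist(\Gp)\le\frac1{\lambda_q}\sqrt{\frac2{n-q}}\;\avgrelout(\Gp).
\]
\end{proposition}

\begin{proof}
Let $\xx\in\mathbb R^n$. In the sum of $(L\xx)_a$ over $a\in V_j$, the two terms from each edge inside $V_j$ cancel. Since $|x_a-x_b|\le\sqrt2\,\|\xx\|$,
\begin{align}
|\ub_j^\T L\xx|
&=\frac1{\sqrt{|V_j|}}\,\Bigg|\sum_{a\in V_j,\;b\notin V_j}A_{ab}(x_a-x_b)\Bigg|\nonumber\\
&\le\sqrt2\;\relout(G_j)\,\|\xx\|.\label{eq:flow}
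\end{align}
Apply this to $\hh_j=\sum_{k\ge q}(\ub_j^\T\uu_k)\,\uu_k$:
\begin{align*}
\lambda_q\|\hh_j\|^2
&\le\sum_{k\ge q}\lambda_k(\ub_j^\T\uu_k)^2=\ub_j^\T L\hh_j\\
&\le\sqrt2\;\relout(G_j)\,\|\hh_j\|.
\end{align*}
Hence $\|\hh_j\|\le\sqrt2\,\relout(G_j)/\lambda_q$. Squaring and summing over $j$ gives the claim:
\begin{align}
q(n-q)\,\modaldist(\Gp)^2&=\sum_j\|\hh_j\|^2\nonumber\\
&\le\frac{2q}{\lambda_q^2}\,\avgrelout(\Gp)^2.\label{eq:sum}
\end{align}
\end{proof}

\noindent\emph{Remarks on Proposition~\ref{prop:main}:}
\begin{enumerate}
\item[i.] Inequality \eqref{eq:flow} is the dual form of the residual bound in \cite[Lemma~1]{ZSBB}. In this form the quantity to be estimated is linear in the weights. Each edge can therefore be bounded on its own, with no need to group edges by their endpoints on the two sides of the cut.
\item[ii.] The argument of \cite{PSZ,MS} bounds the sum $\sum_{k\ge q}\lambda_k(\ub_j^\T\uu_k)^2$ by adding the terms with $k<q$, which yields $\ub_j^\T L\ub_j$. That is the step at which the quadratic dependence on the cut is lost.
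\end{enumerate}

\subsubsection{On the Size of the Gap}
From now on we abbreviate
\[
\rho=\sqrt{2q}\;\avgrelout(\Gp),
\]
so that \eqref{eq:sum} reads $\sum_j\|\hh_j\|^2\le\rho^2/\lambda_q^2$.

\begin{definition}[$\alpha$-realizable $q$-partition \cite{ZSBB}]
The partition $\Gp$ is $\alpha$-realizable if $\rho\le\alpha\lambda_q$.
\end{definition}

\begin{proposition}\label{prop:gap}
Every $q$-partition satisfies $\lambda_{q-1}\le\rho$. In particular, if $G$ has an $\alpha$-realizable $q$-partition, then $\lambda_{q-1}/\lambda_q\le\alpha$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The bound in \cite[Proposition~2]{ZSBB} is $\alpha/\sqrt{1-\alpha^2}$, which guarantees a gap only for $\alpha<1/\sqrt2$. Proposition~\ref{prop:gap} guarantees one for every $\alpha<1$.

\section{Consequences for Barrier Representation}\label{sec:barrier}

\subsection{Robustness of the Resistance}

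Let $P=\sum_{k<q}\uu_k\uu_k^\T$, which is written $\breve U\breve U^\T$ in \cite{ZSBB}. The \emph{resistance vector} $\rr$ has one entry for each edge $\{a,b\}$, namely $P_{aa}+P_{bb}-2P_{ab}$. This is the squared difference across the edge, summed over the first $q$ modes. Let $d$ be the largest number of edges at a vertex.

\begin{proposition}\label{prop:robust}
Let $G$ and $G'$ differ only in their edge weights, and let $\Gp$ be $\alpha$-realizable in both. Then their resistance vectors satisfy
\[
\|\rr-\rr'\|\le4\alpha\sqrt{d+1}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

This is weaker than the bound $2\alpha\sqrt{2d}$ stated in \cite[Proposition~3]{ZSBB}. The proof there establishes $\|P-P'\|_F^2\le8\alpha^2$ but substitutes $2\alpha^2$ in its last step. Once repaired it gives $4\alpha\sqrt{2d}$, which Proposition~\ref{prop:robust} implies. Section~\ref{sec:examples} shows that the stated bound fails for a disconnected graph. We do not decide whether it holds for all connected graphs.

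\subsection{Approximation Without Eigendecomposition}

The next statement is \cite[Proposition~4]{ZSBB}. Since $\|P\|=1$, the absolute error below equals the relative error used there.

\begin{proposition}\label{prop:approx}
Let $\widehat a>0$, $0<\widehat\alpha<1$ and $0<\beta\le1$. Suppose that $\Gp$ is $\widehat\alpha$-realizable and that $\beta\widehat a\le\avgrelout(\Gp)\le\widehat a/\beta$. Put $s=\sqrt{1-\widehat\alpha^2}$ and $\epsilon=\sqrt{2q}\,\widehat a/\sqrt{\widehat\alpha s}$. Then
\[
\big\|P-\epsilon(\epsilon I+L)^{-1}\big\|<\frac1\beta\sqrt{\frac{\widehat\alpha}{s}}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\section{Results on the Constants}\label{sec:examples}

Take $n=4$ and $q=3$, with an edge $\{1,2\}$ of weight $1$ and an edge $\{3,4\}$ of weight $t\in(0,1)$. The eigenvalues are $0,0,2t,2$, and $\uu_3=(1,-1,0,0)^\T/\sqrt2$.

\subsection{Modal Distance}\label{sec:ex-modal}
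For the partition $\{1\},\{3\},\{2,4\}$,
\[
\sum_j\|\hh_j\|^2=\frac12+0+\frac14=\frac34,
\qquad
\frac{\rho^2}{\lambda_3^2}=\frac{3+2t+3t^2}{4}.
\]
Letting $t\to0$ shows that the constant $\sqrt2$ in Proposition~\ref{prop:main} cannot be lowered. This remains true for connected graphs with connected clusters: add an edge $\{2,4\}$ whose weight tends to zero, and note that both quantities vary continuously because $\lambda_3$ is simple.

\subsection{Eigenvalue Gap}
The partition $\{1,2\},\{3\},\{4\}$ has $\rho=2t$, so it is $t$-realizable. Since $\lambda_2/\lambda_3=t$, Proposition~\ref{prop:gap} is sharp for every $\alpha\in(0,1)$.

\subsection{Resistance}
Let $t=1/4$, and obtain $G'$ by exchanging the two weights. The partition of Section~\ref{sec:ex-modal} is $\alpha$-realizable in both graphs with $\alpha=\sqrt{59}/8<1$. Here $d=1$, $\rr=(0,2)^\T$ and $\rr'=(2,0)^\T$. Thus $\|\rr-\rr'\|=2\sqrt2>2\alpha\sqrt{2d}$.

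\section{Conclusion}

We proved the modal distance bound of \cite{ZSBB} by evaluating $\ub_j^\T L\hh_j$ once over the modes and once over the outgoing edges. A different test vector in the same flow estimate gave the optimal eigenvalue gap bound. Robustness and approximation bounds for the resistance followed from these two results.

\appendix

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
\begin{proof}
We use the usual min--max test vector, as in the easy half of the higher-order Cheeger inequality~\cite{LOT}. The span of the $\ub_j$ has dimension $q$. It therefore contains a unit vector $\xx=\sum_j z_j\ub_j$ orthogonal to $\uu_0,\dots,\uu_{q-2}$. By \eqref{eq:flow}, the Cauchy--Schwarz inequality and $\sum_jz_j^2=1$,
\begin{align*}
\lambda_{q-1}\le\xx^\T L\xx&=\sum_jz_j\,\ub_j^\T L\xx\\
&\le\sqrt2\sum_j|z_j|\,\relout(G_j)\le\rho.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}}\label{app:robust}
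\begin{proof}
As in \cite{ZSBB}, we compare $P$ and $P'$ with $\overline P=\sum_j\ub_j\ub_j^\T$. All three are orthogonal projections of rank $q$, and $\ub_j^\T P\ub_j=1-\|\hh_j\|^2$. By \eqref{eq:sum},
\[
\|P-\overline P\|_F^2=2q-2\operatorname{tr}(P\overline P)=2\sum_j\|\hh_j\|^2\le2\alpha^2.
\]
The same bound holds for $P'$, so $\Delta=P-P'$ has $\|\Delta\|_F^2\le8\alpha^2$. For each edge $\{a,b\}$, the Cauchy--Schwarz inequality with weights $d,d,2$ gives
\[
\frac{(\Delta_{aa}+\Delta_{bb}-2\Delta_{ab})^2}{2d+2}
\le\frac{\Delta_{aa}^2+\Delta_{bb}^2}{d}+2\Delta_{ab}^2.
\]
Each vertex lies on at most $d$ edges and $\Delta$ is symmetric, so the right sides sum to at most $\|\Delta\|_F^2$. Hence $\|\rr-\rr'\|^2\le16(d+1)\alpha^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
\begin{proof}
We diagonalize as in \cite{ZSBB}. The hypotheses give
\[
\beta\epsilon\sqrt{\widehat\alpha s}\le\rho\le\epsilon\sqrt{\widehat\alpha s}/\beta,
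\qquad \rho\le\widehat\alpha\lambda_q.
\]
Each $\uu_k$ is an eigenvector of $P-\epsilon(\epsilon I+L)^{-1}$. For $k<q$, Proposition~\ref{prop:gap} and $s<1$ show that its eigenvalue satisfies
\[
0\le\frac{\lambda_k}{\epsilon+\lambda_k}\le\frac\rho\epsilon\le\frac{\sqrt{\widehat\alpha s}}\beta<\frac1\beta\sqrt{\frac{\widehat\alpha}s}.
\]
For $k\ge q$, its eigenvalue has absolute value
\[
\frac\epsilon{\epsilon+\lambda_k}<\frac\epsilon{\lambda_q}\le\frac{\epsilon\widehat\alpha}\rho\le\frac1\beta\sqrt{\frac{\widehat\alpha}s}.
\]
The matrix is symmetric, so its norm is the largest of these absolute values.
\end{proof}

\end{document}
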